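# How few observations can make the Laplace approximation accurate? Best-case error bounds for logistic regression with a flat prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kasprzak, Giordano and Broderick bound the error of the Laplace approximation, conditionally on the data, by a data-dependent multiple of $d/\sqrt n$ plus tail terms. We ask how small any valid bound could be on the most favorable data. For logistic regression with a flat prior, $n$ observations and $2\le d<n$ covariates, we show that every data set with a unique maximum likelihood estimate has error at least
$$c\min\{1,\ d/n+d^2/n^{3/2}\}.$$
We also construct data sets attaining this rate up to a factor $\log(en/d)$. Both statements concern the standardized posterior. They hold for total variation, for the 1-Wasserstein distance, and for the sum of the mean error and the Frobenius covariance error. For the last of these, the logarithm can be removed when $n\le d^2$. The best-case critical sample size is therefore $d^{4/3}$: exactly for the first two moments, and up to a logarithmic factor for the two distances. The lower bound follows from a closed-form, data-dependent bound that also covers centered Gaussian priors.

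## 1. Introduction

### 1.1 Motivation

The Laplace approximation replaces a posterior by the Gaussian with the same mode and the same curvature there. Kasprzak, Giordano and Broderick (2025), henceforth KGB, bound its error in total variation, in Wasserstein distance and in covariance. Their bounds are functions of the observed data and assume nothing about how those data arose. For the two distances, the leading term is $d/\sqrt n$ times a data-dependent factor.

Known examples show that $d/\sqrt n$ cannot be improved in general. They leave open what a sharper data-dependent bound could certify on a favorable data set. KGB meet this question numerically in their Section 7.4, where they plot the smallest sample size at which their bounds apply to logistic regression, with a Student's t prior, against the dimension. We study the limit that no method of analysis can pass: how large must $n$ be before the approximation is accurate for *at least one* data set?

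### 1.2 Our contribution

We answer this question for logistic regression.

- **A lower bound for each data set.** Under a flat or centered Gaussian prior, we bound the error from below in terms of the leverages, the fitted values and the Wald statistic. The only condition on the data is that the posterior has a unique mode.
- **A bound common to all data sets.** Under a flat prior, the error is at least $c\min\{1,d/n+d^2/n^{3/2}\}$. No valid upper bound can therefore tend to zero unless $n/d^{4/3}\to\infty$.
- **Matching constructions.** Under a flat prior, suitable data attain this rate up to a factor $\log(en/d)$. For the first two moments and $n\le d^2$, they attain it up to a constant.

The natural candidate for the best case is Gaussian covariates with no signal. It is not optimal, since it requires $n\gg d^{3/2}$ (Proposition 6). Our constructions add observations with long covariate vectors and nearly certain labels. Their effect on the posterior variance cancels that of the other observations.

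### 1.3 Related work

Dehaene (2019), Helin and Kretschmann (2022) and Spokoiny (2023) obtained upper bounds that scale as $\sqrt{d^3/n}$, in the last case with an effective dimension. KGB improved the scaling to $d/\sqrt n$.

The closest work is that of Katsevich (2023a,b). She isolates the cubic term of the error and bounds the remainder by a model-dependent multiple of $d^2/n$. This yields a lower bound of order $d/\sqrt n$ for a population version of Gaussian-design logistic regression, and a sharp lower bound for a multinomial model. That approach needs the cubic term to dominate the remainder bound. Here the cubic term may vanish, and $d^2/n$ diverges at the critical sample size. Katsevich and Katsevich (2026) construct higher-order approximations that are valid beyond $d^2\ll n$, whereas we study the uncorrected approximation. We know of no earlier lower bound that holds for all logistic data sets.

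One of the signs behind our argument is familiar. Kuss and Rasmussen (2005) explain why the Laplace approximation is centered too close to the origin in Gaussian process classification. Kosmidis and Firth (2021) use the fact that logistic information is largest at the origin to prove shrinkage results. In Appendix C.3 we borrow KGB's method of passing from a Fisher divergence to distances on a truncated domain.

### 1.4 Structure of the paper

Section 2 fixes notation, Section 3 states the results, and Section 4 discusses them. Section 5 explains the ideas, and Section 6 concludes. The proofs are in the appendices.

## 2. Setup, assumptions and notation

### 2.1 Setup

The data $(X_i,Y_i)\in\mathbb R^d\times\{-1,1\}$, $i\le n$, are fixed and arbitrary. The posterior density is proportional to $e^{-V}$, where
$$V(\theta)=\sum_{i=1}^n\log\big(1+e^{-Y_iX_i^T\theta}\big)+\tfrac12\theta^TP\theta .$$
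The prior precision $P$ is positive semidefinite, and $P=0$ is the flat prior.

**Assumption 1.** The function $V$ has a unique minimizer $\bar\theta$.

By convexity, the posterior is then proper and has exponential tails. The matrix $H=\nabla^2V(\bar\theta)$ is positive definite, because $V$ would be constant along any null vector of $H$.

Let $\theta$ follow the posterior, put $\xi=H^{1/2}(\theta-\bar\theta)$, and let $\mu$ be the law of $\xi$. In these coordinates the Laplace approximation is $\gamma=\mathcal N(0,I_d)$. The symbol $\mathcal D$ stands for any one of
$$\mathrm{TV}(\mu,\gamma),\qquad W_1(\mu,\gamma),\qquad \mathrm{Mom}(\mu):=\|\mathbb E\xi\|+\|\operatorname{Cov}\xi-I_d\|_F .$$
Without standardization, the last two could be made small by rescaling the covariates. When $H=nI_d$, our coordinates are those of KGB.

### 2.2 Additional notation

Define
$$\eta_i=\tfrac12X_i^T\bar\theta,\qquad w_i=\operatorname{sech}^2\eta_i,\qquad z_i=\tfrac12H^{-1/2}X_i,\qquad s_i=\|z_i\|,\qquad h_i=w_is_i^2 .$$
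Under the Laplace approximation, $X_i^T\theta/2$ has mean $\eta_i$ and variance $s_i^2$. The $h_i$ are the usual leverages. Since
$$\sum_iw_iz_iz_i^T=I_d-H^{-1/2}PH^{-1/2},$$
we have $h_i\le1$. Their sum $d_{\rm eff}=\sum_ih_i$ is Spokoiny's effective dimension, which equals $d$ under the flat prior. Put
$$b=H^{1/2}\bar\theta,\qquad \beta=\|b\|,\qquad \Delta=\sum_{i=1}^nh_i\min\{1,\eta_i^2+s_i^2\}.$$
Thus $\langle z_i,b\rangle=\eta_i$, and $\beta^2$ is the Wald statistic for $\theta=0$.

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\asymp$ for comparability up to such constants.

## 3. Main results

### 3.1 Lower bounds for every data set

**Theorem 1.** Under Assumption 1,
$$\mathcal D\ \ge\ c\min\Big\{1,\frac{\Delta}{\beta+\sqrt d}\Big\}.$$

**Corollary 2.** Suppose that Assumption 1 holds and $d\le n$. Then $\mathcal D\ge c\min\{1,d_{\rm eff}^2/n^{3/2}\}$. If the prior is flat, then
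$$\mathcal D\ge c\min\Big\{1,\frac{d^2+\beta^2}{n(\beta+\sqrt d)}\Big\}
\qquad\text{and}\qquad
\mathcal D\ge c\min\Big\{1,\frac dn+\frac{d^2}{n^{3/2}}\Big\}.\tag{1}$$

### 3.2 Data sets that attain the bounds

In Sections 3.2 and 3.3, the prior is flat, $2\le d<n$, and $\ell=\log(en/d)$.

**Theorem 3.** Let $\max\{\sqrt d,\ell\}\le\omega\le\sqrt n$, and suppose that
$$\varepsilon:=\frac\omega n+\frac{\ell d^2}{n\omega}\le c .$$
There is a data set satisfying Assumption 1 with $\beta\asymp\omega$ and $\mathcal D\le C\varepsilon$ for all three choices of $\mathcal D$.

The first bound in (1) is therefore sharp, up to the factor $\ell$, throughout this range of Wald statistics.

**Theorem 4.** Suppose that $n\le d^2$ and $d^2/n^{3/2}\le c$. There is a data set satisfying Assumption 1 with $\mathrm{Mom}(\mu)\le Cd^2/n^{3/2}$.

### 3.3 The best-case error

Let $\mathcal D^*(n,d)=\min\{1,\inf\mathcal D\}$, where the infimum is over all data sets satisfying Assumption 1.

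**Corollary 5.** For the flat prior and all $2\le d<n$,
$$c\min\Big\{1,\frac dn+\frac{d^2}{n^{3/2}}\Big\}\ \le\ \mathcal D^*(n,d)\ \le\ C\ell\Big(\frac dn+\frac{d^2}{n^{3/2}}\Big).$$
If also $n\le d^2$, then $\mathrm{Mom}^*(n,d)\asymp\min\{1,d^2/n^{3/2}\}$.

*Proof.* Combine Corollary 2, Theorem 3 with $\omega=\min\{\sqrt n,\ell d\}$, and Theorem 4. When the smallness condition of either theorem fails, use $\mathcal D^*\le1$. ∎

## 4. Discussion of the bounds

### 4.1 Dependence on the sample size and the dimension

Let $d\to\infty$ under the flat prior. Data sets with vanishing moment error exist if and only if $n/d^{4/3}\to\infty$. For total variation and $W_1$, this condition is necessary, and $n/(d^{4/3}\log^{2/3}d)\to\infty$ is sufficient.

### 4.2 Dependence on the data

Theorem 1 is stronger than the universal bound on ordinary designs.

**Proposition 6.** Let the $X_i$ be independent $\mathcal N(0,I_d)$ vectors, let $n\ge Cd$, and let $P\preceq I_d$. With probability at least $1-Ce^{-cn}$, every choice of labels for which Assumption 1 holds and $\|\bar\theta\|\le2$ satisfies
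$$\mathcal D\ge c\min\Big\{1,\ \frac{d\|\bar\theta\|}{\sqrt n}+\frac{d^{3/2}}n\Big\}.$$

When $\|\bar\theta\|$ is of order one, this has the order of KGB's upper bound for the logistic example in their Section 4.2.

### 4.3 Dependence on the prior

Some restriction on the prior is unavoidable. The design-dependent prior proportional to $e^{-\|\theta\|^2/2}\prod_i\cosh(X_i^T\theta/2)$ makes the posterior exactly Gaussian.

### 4.4 Computability

Given the mode, $\Delta$ and $\beta$ cost $O(nd^2+d^3)$ operations. They involve no tensor norm and no further optimization. We have not evaluated the absolute constant in Theorem 1.

## 5. Our proof techniques

Write $\mu\propto e^{-U}$, with $U(x)=V(\bar\theta+H^{-1/2}x)$. For $y=\pm1$ we have $\log(1+e^{-2yt})=\log\cosh t-yt+\log2$. Together with $\nabla U(0)=0$ and $\nabla^2U(0)=I_d$, this gives the exact identity
$$R(x):=x-\nabla U(x)=\sum_{i=1}^n\rho_{\eta_i}(\langle z_i,x\rangle)\,z_i,\tag{2}$$
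where
$$\rho_\eta(u)=u\operatorname{sech}^2\eta+\tanh\eta-\tanh(\eta+u).$$
Integrating by parts against the vector field $x+4b$ gives, with $u_i=\langle z_i,\xi\rangle$,
$$\mathbb E\|\xi\|^2-d+4\langle b,\mathbb E\xi\rangle=\sum_{i=1}^n\mathbb E\big[(u_i+4\eta_i)\rho_{\eta_i}(u_i)\big].\tag{3}$$

The integrands on the right change sign. Nevertheless, we show that if $\mathcal D$ is small, then every expectation is at least a constant times the corresponding term of $\Delta$. Observations therefore cannot cancel one another in (3). The proof uses only the log-concavity of the posterior with one observation removed.

Informally, (3) also explains the exponent. Under the flat prior, $\Delta\ge d^2/n$. An excess of this size in $\mathbb E\|\xi\|^2$ costs about $d^{3/2}/n$ in total variation. If the excess is instead carried by the mean, it costs about $d^2/(n\beta)$, and $\beta$ can be as large as $\sqrt n$. Our constructions move the excess from the variance to the mean.

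## 6. Conclusions and future work

Under a flat prior, favorable logistic data can make the Laplace approximation accurate with $n=d^{4/3+o(1)}$ observations. No data can do so with $n=O(d^{4/3})$. We do not know whether a logarithmic factor is necessary for total variation and $W_1$. Our lower bound uses log-concavity, so it does not cover the Student's t prior in KGB's experiments.

## Appendix A. Standard facts

**(F1)** Marginals of integrable log-concave functions are log-concave. If $\nu$ has a log-concave density and $K$ is convex, then $r\mapsto\nu(rK)$ is log-concave for $r>0$ (Prékopa, 1973).

**(F2)** If $Z$ has a log-concave density and $\mathbb P(\|Z\|\le r)\ge9/10$, then $\mathbb E\|Z\|^4\le Cr^4$ (Borell, 1974).

**(F3)** A real log-concave variable $Z$ satisfies $\mathbb P(Z\ge\mathbb EZ)\ge1/e$, and its density is at most $(\operatorname{Var}Z)^{-1/2}$ (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5).

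**(F4)** Let $\nu\propto e^{-U}\mathbf 1_K$, where $K$ is a convex body and $\nabla^2U\succeq\alpha I$ on $K$, with $\alpha>0$. If $\nu'$ has a smooth positive density with respect to $\nu$, then
$$\frac\alpha2W_2(\nu',\nu)^2\le \mathrm{KL}(\nu'\|\nu)\le\frac1{2\alpha}\int\Big\|\nabla\log\frac{d\nu'}{d\nu}\Big\|^2d\nu' .$$
Under $\nu$, a 1-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-\alpha t^2/2}$ (Bakry and Émery, 1985; Bobkov and Ledoux, 2000).

## Appendix B. Proofs of the lower bounds

Replacing $(X_i,Y_i)$ by $(-X_i,-Y_i)$ does not change $V$, so we may assume that all $\eta_i\ge0$.

### B.1 Controlling the contribution of one observation

**Lemma 7.** There are absolute constants $c_0,\delta_0>0$ with the following property. Let $\eta\ge0$ and $s>0$. Let $u$ have a positive density $p$ such that $p(t)\cosh(\eta+t)$ is log-concave, and suppose that
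$$\mathbb P(u\ge s/100)\ge\tfrac13,\qquad \mathbb P(|u|\le4s)\ge\tfrac9{10}.\tag{4}$$
Put
$$g(t)=(t+4\eta)\rho_\eta(t),\qquad w=\operatorname{sech}^2\eta,\qquad m=ws^2\min\{1,\eta^2+s^2\}.$$
Then $\mathbb E[\chi g(u)]\ge c_0m$ for every random variable $\chi\in[0,1]$ with $\mathbb E\chi\ge1-\delta_0$.

*Proof.* The density $p$ is log-concave, so $\mathbb Eu^4\le Cs^4$ by (F2). Log-concavity also makes
$$\frac{\mathbb P(u\ge t)}{p(t)}=\int_0^\infty\frac{p(t+y)}{p(t)}\,dy$$
nonincreasing in $t$. By (4), it follows that
$$p(t)\ge p(t')/3\qquad\text{whenever }t'\le t\le0.\tag{5}$$

**Step 1: the positive half-line.** For $t\ge0$,
$$\frac{\cosh(\eta+t)}{\cosh\eta}\ge1+\frac{t^2}2+t\tanh\eta .$$
Hence $\rho_\eta'(t)=w-\operatorname{sech}^2(\eta+t)$ is at least $\frac w2\min\{1,t^2/2+t\tanh\eta\}$. Integrating over $[t/2,t]$ gives
$$g(t)\ge cwt(t+\eta)\min\{1,t(t+\tanh\eta)\}\ge cwt^2\min\{1,t^2+\eta^2\}.$$
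If $\delta_0\le1/6$, then (4) yields an absolute $c_1>0$ with
$$\mathbb E[\chi g(u)\mathbf 1_{u>0}]\ge c_1m.\tag{6}$$
When $\eta=0$, the function $g$ is nonnegative everywhere and the proof is complete. Assume from now on that $\eta>0$.

**Step 2: the interval $I=[-2\eta,0]$.** For $v\ge0$, let $f(v)=\rho_\eta(-v)$. Then
$$g(-v)=(4\eta-v)f(v),\qquad f'(v)=\tanh^2\eta-\tanh^2(v-\eta).$$
Thus $f$ increases from $0$ to $F:=f(2\eta)\le2$ on $[0,2\eta]$, and decreases afterwards. Since $f(v)+f(2\eta-v)=F$, its integral over $[0,2\eta]$ is $\eta F$.

Let $p_*=\sup_{t\le-2\eta}p(t)$. By (5),
$$\mathbb E[g(u)\mathbf 1_{u\in I}]\ge\tfrac23\eta^2Fp_*.\tag{7}$$
Write $g^-=\max\{-g,0\}$, which vanishes on $[-2\eta,\infty)$. Steps 3 and 4 show that
$$\mathbb Eg^-(u)\le\tfrac23\eta^2Fp_*.\tag{8}$$

**Step 3: the negative part when $\eta\le1$.** The function $x\mapsto\tanh^2\sqrt x$ has a decreasing derivative with values in $(0,1]$. Let $\kappa$ be its derivative at $x=\eta^2$. By concavity, $f'(v)\ge\kappa v(2\eta-v)$ for all $v\ge0$. Integrating over $[0,2\eta]$ gives $\kappa\le3F/(4\eta^3)$. Integrating from $2\eta$ onwards then gives
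$$f(y\eta)\ge\tfrac F4y^2(3-y)\qquad(y\ge2).\tag{9}$$

Next, $f(5\eta)=\tanh\eta+\tanh4\eta-5\eta w$ is negative. For $\eta\le0.3$, use $w\ge1-\eta^2$ and $\tanh x\le x-x^3/3+2x^5/15$ to obtain
$$f(5\eta)\le\eta^3\Big(-\frac{49}3+\frac{2048}{15}\eta^2\Big)<0 .$$
For $0.3\le\eta\le1$, use $\tanh4\eta\le1$ to obtain
$$f(5\eta)\le w\Big(\frac{1+e^{2\eta}}2-5\eta\Big).$$
The last bracket is convex in $\eta$ and negative at both endpoints.

If $f(4\eta)\ge0$, then $g(-v)$ can be negative only for $v\in[4\eta,5\eta]$, so $\int g^-\le\eta^2F/2$. If $f(4\eta)<0$, then it can be negative only for $v\in[3\eta,4\eta]$, and (9) gives
$$\int g^-\le4\eta^2F\int_3^4(4-y)(y-3)\,dy=\tfrac23\eta^2F .$$
In both cases (8) follows.

**Step 4: the negative part when $\eta\ge1$.** Since $\eta\operatorname{sech}^2\eta$ decreases on $[1,\infty)$,
$$f(4\eta)\ge\tanh1+\tanh3-4\operatorname{sech}^21>0 .$$
So $g(-v)$ can be negative only for $v>4\eta$.

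We claim that $p(t)\cosh(\eta+t)$ is nondecreasing on $(-\infty,-2\eta]$. Otherwise, by log-concavity, it is nonincreasing on $[-2\eta,\infty)$. With $A=\int_\eta^\infty\operatorname{sech}t\,dt\le2/e<\pi/4$, this would give
$$\frac{\mathbb P(u\ge0)}{\mathbb P(u\in I)}\le\frac A{\pi-2A}<\frac12,$$
contradicting (4).

The claim implies that, for $y\ge0$,
$$p(-4\eta-y)\le p_*\frac{\cosh\eta}{\cosh(3\eta+y)}\le2p_*e^{-2\eta-y}.$$
Since $g^-(-4\eta-y)\le yF$, we obtain
$$\mathbb Eg^-(u)\le2e^{-2\eta}Fp_*,\tag{10}$$
which implies (8).

**Step 5: conclusion.** By (5) and Chebyshev's inequality,
$$\eta p_*/3\le\mathbb P(u\le-\eta)\le Cs^2/\eta^2 .$$
As $e^{-2\eta}\le w$, (10) gives $\mathbb Eg^-(u)\le Cm/\eta^3$ for $\eta\ge1$. Together with (6), this proves the lemma when $\eta$ exceeds a large absolute constant $\eta_1$.

Now let $\eta\le\eta_1$. On $[0,2\eta]$ we have $f'(v)\le v(2\eta-v)$, so $0\le g(t)\le4\eta^2t^2$ on $I$. By Cauchy–Schwarz,
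$$\mathbb E[(1-\chi)g(u)\mathbf 1_{u\in I}]\le C\sqrt{\delta_0}\,\eta^2s^2\le C\sqrt{\delta_0}\,m .$$
Combining this with (6)–(8) gives $\mathbb E[\chi g(u)]\ge(c_1-C\sqrt{\delta_0})m$. Take $\delta_0$ small enough. ∎

### B.2 Proof of Theorem 1

We may assume that $\mathcal D$ is below a small absolute constant. Observations with $s_i=0$ contribute nothing to (2) or to $\Delta$, and we omit them.

**The hypotheses of Lemma 7.** The function $e^{-U(x)}\cosh(\eta_i+\langle z_i,x\rangle)$ is log-concave. Apply (F1) on each bounded slab $\{|\langle z_i,x\rangle|\le T\}$, where this function is integrable. It follows that the density $p_i$ of $u_i=\langle z_i,\xi\rangle$ has $p_i(t)\cosh(\eta_i+t)$ log-concave.

Condition (4) holds for $u_i$ with $s=s_i$. For TV and $W_1$, compare $u_i/s_i$ with a standard normal variable, using Lipschitz approximations of the two indicators in the case of $W_1$. For Mom, use Chebyshev's inequality and (F3), noting that $1/e-1/3>1/100$.

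Put $\sigma=\beta+\sqrt d$ and $q(x)=\|x\|^2+4\langle b,x\rangle-d$.

**Moments.** Identity (3) and Lemma 7 with $\chi=1$ give
$$c_0\Delta\le\mathbb Eq(\xi)=\operatorname{Tr}(\operatorname{Cov}\xi-I_d)+\|\mathbb E\xi\|^2+4\langle b,\mathbb E\xi\rangle\le C\sigma\,\mathrm{Mom}(\mu).$$

**Total variation and $W_1$.** Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\chi(x)=\psi(q(x)/(B\sigma))$. Since $\int q^2d\gamma=2d+16\beta^2\le16\sigma^2$, a large absolute constant $B$ ensures that $\int\chi\,d\gamma\ge1-\delta_0/2$.

On the support of $\chi$,
$$\|x+2b\|^2=q(x)+d+4\beta^2\le C\sigma^2 .$$
Hence $\|\nabla q\|$ and $\|x+4b\|$ are at most $C\sigma$ there, and $\|\nabla\chi\|+\|\nabla^2\chi\|_{\rm op}\le C$ everywhere. In particular, $\mathbb E\chi(\xi)\ge1-\delta_0$ when $\mathcal D$ is small.

Let $T(x)=\chi(x)(x+4b)$ and
$$\Psi(x)=\langle x,T(x)\rangle-\operatorname{div}T(x)=\chi(x)q(x)-\langle\nabla\chi(x),x+4b\rangle .$$
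The preceding estimates give $|\Psi|+\|\nabla\Psi\|\le C\sigma$. Integration by parts gives $\int\Psi\,d\gamma=0$ and, by (2) and Lemma 7,
$$\int\Psi\,d\mu=\int\langle R,T\rangle\,d\mu=\sum_i\mathbb E\big[\chi(\xi)(u_i+4\eta_i)\rho_{\eta_i}(u_i)\big]\ge c_0\Delta .$$
Thus $c_0\Delta\le C\sigma\mathcal D$ for both distances. ∎

### B.3 Proof of Corollary 2

For $0\le t\le1$ we have $\nabla^2V(t\bar\theta)\succeq H$. Therefore
$$n\log2\ge V(0)-V(\bar\theta)=\int_0^1t\,\bar\theta^T\nabla^2V(t\bar\theta)\bar\theta\,dt\ge\beta^2/2,$$
and $\beta+\sqrt d\le C\sqrt n$. Since $h_i\le\min\{1,s_i^2\}$,
$$\Delta\ge\sum_ih_i^2\ge d_{\rm eff}^2/n .$$
Theorem 1 now gives the first claim.

Under the flat prior, $\beta^2=\sum_iw_i\eta_i^2$. If $\beta>0$, then $s_i\ge\eta_i/\beta$ and $w_i\eta_i^2\le\min\{1,\eta_i^2\}$. Hence
$$\Delta\ge\beta^{-2}\sum_i(w_i\eta_i^2)^2\ge\beta^2/n .$$
So $\Delta\ge(d^2+\beta^2)/(2n)$, which gives the first bound in (1). The second follows because $(d^2+\beta^2)/(\beta+\sqrt d)$ is at least $d/2$ and at least $cd^2/\sqrt n$. ∎

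### B.4 Proof of Proposition 6

For unit vectors $v$, consider the sets
$$S_v=\{x:\ 1/4\le|\langle v,x\rangle|\le2,\ \|x\|^2\ge d/100\}.$$
The first condition has Gaussian probability above $0.75$. The second fails with probability below $0.17$, by Chernoff's bound. These sets form a class of VC dimension $O(d)$.

By the VC inequality and the standard bound on the norm of a Gaussian matrix (Vershynin, 2018), the following holds with probability at least $1-Ce^{-cn}$: every $S_v$ contains at least $n/2$ covariates, and $\sum_iX_iX_i^T\preceq2nI_d$.

On this event $H\preceq nI_d$, so $\beta\le\sqrt n\|\bar\theta\|$. Take $v$ parallel to $\bar\theta$. Every covariate in $S_v$ has $\|\bar\theta\|/8\le|\eta_i|\le2$, $w_i\ge c$ and $s_i^2\ge cd/n$. Thus $\Delta\ge cd(\|\bar\theta\|^2+d/n)$, and Theorem 1 applies. ∎

## Appendix C. Proof of Theorem 3

The definition of $\varepsilon$ implies that $d/n\le\varepsilon$ and $d^2/n^{3/2}\le\varepsilon$. Put
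$$k=d-1,\qquad M=\lfloor n/(8k)\rfloor,\qquad N=Mk,\qquad n_0=n-4N\ge n/2 .$$
If the constant in the theorem is small enough, then $M\asymp n/d$ exceeds any prescribed absolute constant, and $d\le M^3$. We write $x=(x_0,x')\in\mathbb R\times\mathbb R^k$ and let $G$ be a standard normal variable.

### C.1 Constructing the data

**Directions.** Choose $M$ orthonormal bases of $\mathbb R^k$, with vectors $e_1,\dots,e_N$, such that
$$\sum_je_je_j^T=MI_k,\qquad\sum_{j,j'}\langle e_j,e_{j'}\rangle^4\le N+3M^2.\tag{11}$$
The identity is automatic. The inequality holds in expectation for independent uniformly random bases, because vectors from different bases have $\mathbb E\langle e_j,e_{j'}\rangle^4=3/(k(k+2))$. So a suitable choice exists.

**Cancellation.** We choose $L,\lambda>0$ such that, with $w=\operatorname{sech}^2L$,
$$\lambda^2+w=\frac1{2M},\qquad\lambda^2\,\mathbb E\tanh^2(\lambda G)=\mathbb E\operatorname{sech}^2(L+G)-w.\tag{12}$$
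To do so, set $w=t/M^2$ and let the first equation determine $\lambda$. We have
$$\operatorname{sech}^2(L+u)\le we^{2|u|}.\tag{13}$$
Multiply the second equation in (12) by $M^2$ and let $M\to\infty$. By dominated convergence, its two sides tend to $1/4$ and $t(e^2-1)$. For large $M$, the intermediate value theorem therefore gives a solution with $t\in[1/100,1]$. Thus
$$w\asymp M^{-2},\qquad \lambda^2\asymp M^{-1},\qquad L\asymp\ell .$$

**Location of the mode.** Choose $\bar y\in[\omega/(4\sqrt n),\omega/(2\sqrt n)]$ that is an average of $n_0$ signs. Choose $a>0$ with $\bar y\le\tanh a\le3\bar y/2$ such that
$$n_0a(\tanh a-\bar y)=2NL(1-\tanh L).\tag{14}$$
The left side vanishes at the lower endpoint and is at least $cn\bar y^2\ge cd$ at the upper endpoint. The right side is at most $CdL/M$. So a solution exists, and it satisfies $a<1$ and $a\asymp\omega/\sqrt n$. Define $\beta>0$ by
$$\beta^2=n_0a^2\operatorname{sech}^2a+2NL^2w.\tag{15}$$
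The last term is at most $Cd$, so $\beta\asymp\omega$.

**The observations.** Take $X_i=2z_i$, with the following three groups.

| Group | Vectors $z_i$ | Labels |
|---|---|---|
| A | $n_0$ copies of $(a/\beta,0)$ | average $\bar y$ |
| B | two copies of $(0,\lambda e_j)$ for each $j$ | one $+1$, one $-1$ |
| C | $(L/\beta,e_j)$ and $(L/\beta,-e_j)$ for each $j$ | both $+1$ |

At $\theta=(\beta,0)$, the values of $\langle z_i,\theta\rangle$ in these groups are $a$, $0$ and $L$. By (14), the gradient of $V$ vanishes there. By (11), (12) and (15), its Hessian there is $I_d$. Thus Assumption 1 holds with $\bar\theta=(\beta,0)$ and $H=I_d$. In particular, $z_i$ and $\beta$ have the meanings given in Section 2.2.

### C.2 Controlling the Fisher divergence

We prove that the field $R=(R_0,R')$ in (2) satisfies
$$\int\|R\|^2d\gamma\le C\varepsilon^2.\tag{16}$$
Integrating $\rho_\eta'(u)=\tanh^2(\eta+u)-\tanh^2\eta$, and using (13) for the second estimate, gives
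$$|\rho_\eta(u)|\le\eta u^2+|u|^3/3\quad(\eta\ge0),\qquad|\rho_L(u)|\le we^{2|u|}.\tag{17}$$
Put $t=Lx_0/\beta$. Under $\gamma$, it is centered Gaussian with standard deviation at most $C\ell/\omega\le C$.

The first coordinate of $R$ is
$$R_0=\frac{n_0a}\beta\rho_a(ax_0/\beta)+\frac L\beta\sum_{j,\pm}\rho_L\big(t\pm\langle e_j,x'\rangle\big).$$
Since $a/\beta\le C/\sqrt n$, (17) gives
$$\|R_0\|_{L^2(\gamma)}\le C\Big(\frac a{\sqrt n}+\frac1n+\frac{LNw}\beta\Big)\le C\varepsilon .$$

The remaining coordinates are $R'=\sum_j\varphi_t(\langle e_j,x'\rangle)e_j$, where
$$\varphi_t(y)=2\lambda\rho_0(\lambda y)+\rho_L(t+y)-\rho_L(t-y).$$
This function is odd. Let $\alpha_r(t)$, for odd $r$, be its coefficients in the orthonormal Hermite basis. By (17),
$$\sum_r\alpha_r(t)^2=\mathbb E\varphi_t(G)^2\le CM^{-4}e^{4|t|}.$$
The choice (12) makes the first coefficient vanish at $t=0$:
$$\alpha_1(t)=\mathbb E\varphi_t'(G)=2\,\mathbb E\big[\operatorname{sech}^2(L+G)-\operatorname{sech}^2(L+t+G)\big].$$
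From $|(\operatorname{sech}^2)'|\le2\operatorname{sech}^2$ and (13), we get $|\alpha_1(t)|\le CM^{-2}|t|e^{2|t|}$.

Hermite orthogonality for correlated Gaussians and (11) now give
$$\mathbb E_\gamma\big[\|R'\|^2\mid x_0\big]=\sum_{r\text{ odd}}\alpha_r(t)^2\sum_{j,j'}\langle e_j,e_{j'}\rangle^{r+1}
\le M^2k\,\alpha_1(t)^2+(N+3M^2)\sum_r\alpha_r(t)^2 .$$
Averaging over $x_0$ yields
$$\int\|R'\|^2d\gamma\le C\Big(\frac{\ell^2d^3}{\omega^2n^2}+\frac{d^4}{n^3}+\frac{d^2}{n^2}\Big)\le C\varepsilon^2 .$$
This proves (16).

### C.3 Controlling the inner region

Let
$$K=\Big\{x:\ |x_0|\le\sqrt M,\ \max_j|\langle e_j,x'\rangle|\le\sqrt M\Big\}.$$
This symmetric convex body contains the unit ball. On $K$, the quantities $\eta_i+\langle z_i,x\rangle$ are bounded by $C$ for groups A and B. These two groups also satisfy $\sum z_iz_i^T\succeq cI_d$. Hence $\nabla^2U\succeq cI_d$ on $K$.

Let $\mu_K$ and $\gamma_K$ denote $\mu$ and $\gamma$ conditioned on $K$. Since $N\le M^4$, a union bound gives $\gamma(K^c)\le Ce^{-cM}$. Also $\nabla\log(d\gamma_K/d\mu_K)=-R$. By (16), (F4) and Pinsker's inequality,
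$$\mathrm{TV}(\mu_K,\gamma_K)+W_2(\mu_K,\gamma_K)\le C\varepsilon.\tag{18}$$

### C.4 Controlling the outer region

By (18), the mean of $\mu_K$ has norm at most one. Concentration in (F4) and a union bound give $\mu_K(K/2)\ge e^{-\delta}$, with $\delta=e^{-cM}$. By (F1),
$$\mu(rK)\le e^{2\delta r}\mu(K)\qquad(r\ge1).\tag{19}$$

The function $U$ is convex, and strongly convex on the unit ball. Therefore $\langle x,\nabla U(x)\rangle$ is nonnegative everywhere and at least $c\|x\|$ outside that ball. Its expectation under $\mu$ is $d$, so $\mathbb E\|\xi\|\le Cd$. Markov's inequality and (F2) then give
$$\mu(rK)\ge1-Cd/r,\qquad\mathbb E\|\xi\|^4\le Cd^4 .$$
Taking $r=\delta^{-1/2}$ in (19), and using $d\le M^3$, shows that $\mu(K^c)\le Ce^{-cM}$.

Couple $\mu$ with $\mu_K$ by resampling only outside $K$. Cauchy–Schwarz gives $W_2(\mu,\mu_K)^2\le Cd^2\mu(K^c)^{1/2}$, and the same argument applies to $\gamma$. All truncation errors are therefore at most $Ce^{-cM}\le C/M\le C\varepsilon$.

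### C.5 Conclusion

We have shown that $\mathrm{TV}(\mu,\gamma)$ and $W_2:=W_2(\mu,\gamma)$ are at most $C\varepsilon$. This also bounds $W_1$.

For the moments, let $(\xi,Z)$ be an optimal coupling and put $D=\xi-Z$. Then
$$\mathbb E\xi\xi^T-I_d=\mathbb E[DZ^T+ZD^T+DD^T].$$
Bessel's inequality gives $\|\mathbb EDZ^T\|_F\le W_2$. Hence $\mathrm{Mom}(\mu)\le3W_2+2W_2^2\le C\varepsilon$. ∎

## Appendix D. Proof of Theorem 4

Put $\varepsilon=d^2/n^{3/2}$, $k=d-1$ and $M=\lfloor n/(8k)\rfloor$. The hypotheses imply that $M\asymp n/d$ is large, $M\le d$, and $n^{-1/2}\le\varepsilon$. Here we cancel the excess variance by truncating each coordinate.

### D.1 Choosing the truncation level

Let $\nu$ have density $p(t)\propto\operatorname{sech}^{2M}(t/\sqrt{2M})$. Its potential is convex, is minimized at zero, and has second derivative in $[1/2,2]$ on $[-1,1]$. Hence $p(t)\le Ce^{-|t|/2}$. For $r>0$, put
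$$\Phi(r)=\nu([-r,r]),\qquad\zeta(r)=\frac{2rp(r)}{\Phi(r)},\qquad v(r)=\mathbb E_\nu\big[t^2\bigm||t|\le r\big].$$
Integration by parts gives $v(r)-1=A(r)-\zeta(r)$, where
$$A(r)=\mathbb E_\nu\Big[t\Big(t-\sqrt{2M}\tanh\frac t{\sqrt{2M}}\Big)\Bigm||t|\le r\Big].$$
The integrand lies between $0$ and $t^4/(6M)$, and is at least $c/M$ for $|t|\ge1/2$. Thus $A(r)\asymp1/M$ uniformly in $r\ge1$.

We have $v(\sqrt3)<1<v(\infty)$, so there is an $r_0>\sqrt3$ with $v(r_0)=1$. Then $\zeta(r_0)\asymp1/M$, and the tail bound on $p$ gives $r_0\le C\log M$. Moreover, $|(\log\zeta)'(r)|\le r+2/r$ and $v'(r)=(r^2-v(r))\zeta(r)/r$. Consequently,
$$\zeta(r)\le C/M,\qquad|v'(r)|\le Cr_0/M\qquad\text{when }|r-r_0|\le1/r_0.\tag{20}$$

### D.2 Constructing the data

Let $n_0=n-2(M+1)k\ge n/2$. Choose an average $\bar y\in[1/4,1/2]$ of $n_0$ signs, and put
$$a=\operatorname{artanh}\bar y,\qquad\beta^2=n_0a^2\operatorname{sech}^2a\asymp n .$$
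Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$. Take $X_i=2z_i$, with:

- $n_0$ copies of $(a/\beta,0)$, with labels averaging $\bar y$;
- for each $j$, $2M$ copies of $(0,e_j/\sqrt{2M})$, half with each label;
- for each $j$, the two vectors $\Lambda(r_0/\beta,\pm e_j)$, both with label $+1$.

The first two groups ensure Assumption 1. On their own, they give mode $(\beta,0)$, Hessian $I_d$ and centered posterior $\nu_0\otimes\nu^{\otimes k}$, where $\nu_0$ comes from the first group. The density of $\nu_0$ is at most $Ce^{-|t|/2}$, for the same reason as for $\nu$. Integration by parts, (2) and (17) show that its mean is $O(n^{-1/2})$ and its second moment is $1+O(n^{-1/2})$.

Let $\Lambda\to\infty$. The contribution of the third group to $V$ tends to zero in $C^2$ near $(\beta,0)$. Hence $\bar\theta\to(\beta,0)$ and $H\to I_d$. In the coordinates $x=\theta-(\beta,0)$, the likelihood of this group is at most one and tends almost everywhere to the indicator of
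$$\max_{1\le j\le k}|x_j|<r(x_0):=r_0(1+x_0/\beta).$$
Let $\mu_\infty$ be $\nu_0\otimes\nu^{\otimes k}$ conditioned on this event. By dominated convergence, $\mathrm{Mom}(\mu)\to\mathrm{Mom}(\mu_\infty)$. It suffices to prove that $\mathrm{Mom}(\mu_\infty)\le C\varepsilon$.

### D.3 Controlling the moments

Under $\mu_\infty$, the law of $x_0$ is proportional to $\Omega\,d\nu_0$, where
$$\Omega(x_0)=\big(\Phi(r(x_0))/\Phi(r_0)\big)^k$$
for $x_0>-\beta$, and $\Omega=0$ otherwise. On $J=\{|x_0|\le\beta/r_0^2\}$, (20) gives
$$0\le(\log\Omega)'(x_0)=\frac{k\,\zeta(r(x_0))}{\beta+x_0}\le\frac{Ck}{M\beta}\le C\varepsilon .$$
Thus $|\log\Omega(x_0)|\le C\varepsilon|x_0|$ on $J$. By (F1), $\Omega$ is log-concave, so $\Omega(x_0)\le e^{C\varepsilon|x_0|}$ everywhere. It follows that
$$\int_{J^c}(1+x_0^2)(1+\Omega)\,d\nu_0\le Ce^{-c\beta/r_0^2}\le Cn^{-2},$$
and then that $\int(1+x_0^2)|\Omega-1|\,d\nu_0\le C\varepsilon$. Under $\mu_\infty$, therefore,
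$$|\mathbb Ex_0|+|\operatorname{Var}x_0-1|\le C\varepsilon .$$

By symmetry, all other means and all off-diagonal covariances vanish. For $j\ge1$ we have $\mathbb Ex_j^2=\mathbb Ev(r(x_0))$. Since $v$ is bounded and $v(r_0)=1$, (20) gives
$$\sqrt k\,|\mathbb Ex_j^2-1|\le C\sqrt k\Big(\frac{r_0^2}{M\beta}+n^{-2}\Big)\le C\varepsilon .$$
The last step uses $r_0^2\le C\log^2M\le C\sqrt k$. Hence $\mathrm{Mom}(\mu_\infty)\le C\varepsilon$, and a sufficiently large finite $\Lambda$ proves the theorem. ∎

## References

- D. Bakry and M. Émery (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX*.
- S. G. Bobkov and M. Ledoux (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis* 10.
- C. Borell (1974). Convex measures on locally convex spaces. *Arkiv för Matematik* 12.
- G. P. Dehaene (2019). A deterministic and computable Bernstein–von Mises theorem. arXiv preprint.
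- T. Helin and R. Kretschmann (2022). Non-asymptotic error estimates for the Laplace approximation in Bayesian inverse problems. *Numerische Mathematik* 150.
- M. J. Kasprzak, R. Giordano and T. Broderick (2025). How good is your Laplace approximation of the Bayesian posterior? Finite-sample computable error bounds for a variety of useful divergences. *Journal of Machine Learning Research* 26. arXiv:2209.14992.
- A. Katsevich (2023a). Tight bounds on the Laplace approximation accuracy in high dimensions. arXiv:2305.17604.
- A. Katsevich (2023b). The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction. arXiv:2306.07262.
- A. Katsevich and A. Katsevich (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.
- I. Kosmidis and D. Firth (2021). Jeffreys-prior penalty, finiteness and shrinkage in binomial-response generalized linear models. *Biometrika* 108.
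- M. Kuss and C. E. Rasmussen (2005). Assessing approximate inference for binary Gaussian process classification. *Journal of Machine Learning Research* 6.
- L. Lovász and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30.
- A. Prékopa (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34.
- V. Spokoiny (2023). Dimension free nonasymptotic bounds on the accuracy of high-dimensional Laplace approximation. *SIAM/ASA Journal on Uncertainty Quantification* 11.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
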